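# Markov Fixed Points and Optimal Accuracy of the Renormalization Group for Gaussian Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decimating a Gaussian autoregressive series of order $p\ge2$ generically produces colored noise. Ferretti *et al.* asked, for $p=2$, whether another Renormalization Group (RG) transformation can keep the series Markovian. We construct one: of two aliased Fourier modes, suitably weighted, keep the smaller. This nonlinear, nonlocal rule uses no knowledge of the model and, on antiperiodic chains, maps every AR($p$) model exactly to an AR($p$) model. It has a Markov fixed point for every stable linear Langevin equation of order $p$. We then determine how well a model-independent transformation of AR($p$) models into AR($p$) models, $p\ge2$, can conserve the drift when a small time step $\tau$ is doubled, in the worst case over a ball of drifts. If it is exact at all chain lengths, with a single recursion relation, the optimal error is of order $\tau^2$, and our rule attains it. If it need only become exact for long chains, uniformly in total variation, the optimal order is $\tau^3$. For rules of finite range, even nonlinear or random ones, the error does not tend to zero.

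## I. Introduction

Whether a stochastic dynamics can be coarse grained without acquiring memory is a basic question in the modeling of time series. For a first order linear process it is enough to discard every other point. At higher order this fails: a subsampled autoregression generically has a moving average part [1].

Ferretti, Chardès, Mora, Walczak and Giardina [2] turned this fact into an RG analysis of discretization schemes. Under decimation, the Euler scheme for a damped Langevin equation leaves the AR(2) class and flows to an ARMA(2,1) fixed point. They also discussed an effective AR(2) description, with the damping multiplied by $2/3$, which is valid for inference at one scale but cannot be iterated. Their paper ends by asking whether a different RG, for instance a variational one, could act within the AR(2) class.

Several earlier constructions come close. The linear block transformations used to build perfect actions [3] can be tuned to shorten the range of the couplings. Markov chains fitted at a given lag reproduce the correlation at that lag, with errors at later times; see [4] for a recent analysis. The variational coarse operators of multigrid methods do retain a finite range [5]. They arise, however, by *conditioning* on the fine degrees of freedom, whereas an RG must give the law of a coarse variable produced from the fine one.

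In this paper we answer the question of [2] and find the limits of any answer. We require that the transformation, like decimation, act on configurations without using the parameters of the model. We first show that the variational coarse operator is the exact law of a nonlinear block variable. This gives Markov fixed points at every order.

We then prove that, for $p\ge2$, staying in the AR($p$) class forces a shift of the relaxation rates, and we find the smallest possible order of that shift. The starting point is the known principle that coarse graining cannot increase Fisher information [6,7]. What we find is that an AR($p$) chain with step $2\tau$ would carry *more* information, on one combination of the rates, than the chain with step $\tau$ and the same rates.

Sec. II gives the construction for second order processes. Sec. III extends it to all orders and states the optimal bounds, and Sec. IV discusses them. The appendices contain the proofs.

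## II. Second order processes

### A. A simple setting

Consider

$$dx=v\,dt,\qquad dv=-(\eta v+\kappa x)\,dt+\sigma\,dW,\tag{1}$$

with $\eta,\kappa>0$. Its Euler discretization is the AR(2) model

$$X_j=\psi X_{j-1}+\theta X_{j-2}+\mu\epsilon_j,\tag{2}$$

where $\psi=2-\eta\tau-\kappa\tau^2$, $\theta=-1+\eta\tau$, $\mu^2=\sigma^2\tau^3$, and the $\epsilon_j$ are independent standard normal variables. We describe a stationary model by its inverse spectrum

$$A(\omega)=\mu^{-2}|1-\psi e^{i\omega}-\theta e^{2i\omega}|^2=a_0+a_1u+a_2u^2,\qquad u=4\sin^2(\omega/2),$$

and call the $a_j$ its couplings.

At finite size we use a chain with an even number $n$ of sites, closed antiperiodically: $X_{j+n}=-X_j$. Its frequencies form the set $\Omega_n$ of odd multiples of $\pi/n$ modulo $2\pi$. With $\hat X(\omega)=n^{-1/2}\sum_jX_je^{-i\omega j}$, the law of the model is

$$P_A^n(dX)\propto\exp\Big[-\frac12\sum_{\omega\in\Omega_n}A(\omega)|\hat X(\omega)|^2\Big]dX.\tag{3}$$

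Only first and second neighbors interact, and the stationary process is recovered as $n\to\infty$. The closure excludes the real modes $\omega=0,\pi$. The modes with $0<\omega<\pi$ are independent and have uniform phases, and $|\hat X(\omega)|^2$ is exponential with rate $A(\omega)$.

### B. The RG construction

In passing from $2n$ to $n$ sites, the frequencies $\omega$ and $\omega+\pi$ both become $2\omega$. Decimation adds the two modes and hence their variances $1/A$. This is why it does not keep $A$ polynomial. We would like to add the rates instead, and the minimum of independent exponential variables does exactly that.

We therefore set

$$Z(\omega)=\frac{\hat X(\omega)}{\sqrt2\,|\cos(\omega/2)|^{p+1}},\qquad 
\hat Y(2\omega)=\begin{cases}Z(\omega)&\text{if }|Z(\omega)|<|Z(\omega+\pi)|,\\ Z(\omega+\pi)&\text{otherwise,}\end{cases}\tag{4}$$

for $\omega\in\Omega_{2n}\cap(0,\pi/2)$, with $p=2$ for now. Negative frequencies are fixed by conjugation. The rule commutes with a change of units of $X$, and a shift of $X$ by two sites shifts $Y$ by one.

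Different coarse modes use disjoint pairs of independent fine modes. The selection depends only on moduli, so the selected phase is still uniform and independent of the modulus. Hence $Y$ is exactly Gaussian, with inverse spectrum

$$(RA)(2\omega)=2\cos^{2p+2}(\omega/2)\,A(\omega)+2\sin^{2p+2}(\omega/2)\,A(\omega+\pi).\tag{5}$$

For $p=2$, using $u(2\omega)=u(4-u)$, this reads

$$a_0'=2a_0,\qquad a_1'=\tfrac12a_1-\tfrac38a_0,\qquad a_2'=\tfrac18a_2-\tfrac1{16}a_1.\tag{6}$$

No further coupling appears: every AR(2) model goes to an AR(2) model.

Equation (5) is also what one gets by restricting the action in (3) to configurations interpolated from the coarse chain by spline subdivision. It is thus a variational coarse operator in the sense of [5]. The new element is its realization by the map (4).

### C. Fixed points

As in [2], an RG step includes the rescaling of time, so a fixed point is a family with $RA_\tau=A_{2\tau}$. Diagonalizing (6) gives

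$$\sigma^2A^*_\tau=\frac{u^2}{\tau^3}+\frac{\eta^2-2\kappa}{\tau}\Big(u-\frac{u^2}6\Big)+\kappa^2\tau\Big(1-\frac u4+\frac{u^2}{120}\Big).\tag{7}$$

The Euler model has

$$\sigma^2(a_0,a_1,a_2)=\Big(\kappa^2\tau,\ \frac{\eta^2-2\kappa+\eta\kappa\tau}{\tau},\ \frac{1-\eta\tau}{\tau^3}\Big).$$

By Theorem 1 below it flows to (7) with the same $\eta,\kappa,\sigma$, through AR(2) models only. No factor $2/3$ arises.

## III. Generalization to AR($p$) processes

### A. Exact Markov discretizations

Fix $p\ge2$. A stationary AR($p$) model is $\prod_{i=1}^p(1-w_iL)X_j=\mu\epsilon_j$, where $L$ is the lag operator and the *roots* satisfy $|w_i|<1$. Zero roots are allowed. By spectral factorization, these models correspond smoothly and bijectively to the open cone $\mathcal C$ of functions $A=\sum_{j=0}^pa_ju^j$ that are positive for all $\omega$.

The continuous counterpart is

$$\chi(d/dt)\,x=\sigma\dot W,\qquad \chi(z)=z^p+c_1z^{p-1}+\dots+c_p=\prod_i(z+\lambda_i).\tag{8}$$

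We call $c\in\mathbb R^p$ the *drift*, and call it stable if all $\operatorname{Re}\lambda_i>0$. For Eq. (1), $c=(\eta,\kappa)$. On an antiperiodic interval of length $n\tau$, the orthonormal Fourier modes $\hat x(\xi)$ have inverse variance

$$\Lambda(\xi)=\sigma^{-2}|\chi(i\xi)|^2=\sum_{j=0}^p\Lambda_j\xi^{2j}.$$

Define

$$S_j(\omega)=u^{p+1}\sum_{l\in\mathbb Z}(\omega+2\pi l)^{2j-2p-2},\qquad A^*_\tau=\sum_{j=0}^p\Lambda_j\tau^{1-2j}S_j,\tag{9}$$

and $h(\xi)=|\operatorname{sinc}(\xi\tau/2)|^{p+1}$, where $\operatorname{sinc}z=\sin z/z$.

**Theorem 1.** *Let $n$ be even and let the drift be stable.*

*(i) For every $A\in\mathcal C$, we have $RA\in\mathcal C$, and the rule (4) sends $P_A^{2n}$ to $P^n_{RA}$.*

*(ii) We have $A^*_\tau\in\mathcal C$ and $RA^*_\tau=A^*_{2\tau}$. If a family $A_\tau$ satisfies $\tau^{2j-1}a_j\to\Lambda_j$ for all $j$ as $\tau\to0$, then $R^lA_{\tau/2^l}\to A^*_\tau$ as $l\to\infty$.*

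*(iii) Let $\hat X(\omega)$ be the number of smallest modulus among $\hat x(\xi)/(\sqrt\tau\,h(\xi))$ with $\xi\tau\equiv\omega\pmod{2\pi}$. Then $X$ has exactly the law $P^n_{A_\tau^*}$. Moreover $n^{-1}\sum_j\mathbb E|X_j-x(j\tau)|^2=O(\tau^2)$ as $\tau\to0$, uniformly for $n\tau\ge1$.*

The proof is in App. A. By (iii), the fixed point is the exact law of a parameter-free functional of the continuous path, and that functional stays close to the path.

### B. Optimal accuracy

We say that a model *has drift $c$ at step $\tau$* if $w_i=e^{-\lambda_i\tau}$ with $|\operatorname{Im}\lambda_i|\tau<\pi$. Decimation squares the roots, so it conserves the rates. The recursion (6) shifts them slightly. We ask whether any other transformation can do better.

Fix a closed ball $K$ of stable drifts, of positive radius. Let $\mathcal M_\tau$ be the set of models that have drift in $K$ at step $\tau$ and satisfy $1\le a_p\le2$. The last condition means that $X$ is measured in units comparable to the one-step noise.

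From now on $R$ denotes an arbitrary recursion with values in $\mathcal C$. No regularity is assumed. Its *distortion* is

$$\Delta(\tau)=\sup_{A\in\mathcal M_\tau}|c'-c|,$$

where $c$ is the drift of $A$ at step $\tau$ and $c'$ is the drift of $RA$ at step $2\tau$. We set $\Delta=\infty$ if some $c'$ is undefined.

We consider three ways of realizing $R$. In each, the transformation may be nonlinear and random, but it does not depend on $A$ or $\tau$.

* **Exact.** For every even $n$ there is a Markov kernel $Q_n$ with $Q_nP_A^{2n}=P^n_{RA}$ for all $A\in\mathcal C$.
* **Asymptotic.** There are kernels with $\sup_{A\in\mathcal M_\tau}\|Q_nP_A^{2n}-P^n_{RA}\|\to0$ as $n\to\infty$, for each small $\tau$. Here $\|P-P'\|=\sup_E|P(E)-P'(E)|$ is the total variation distance.
* **Finite range.** On the infinite stationary series, $Y_j=F(X_{2j-r},\dots,X_{2j+r};U_{j-r},\dots,U_{j+r})$, with $F$ measurable and $U$ an independent i.i.d. sequence. For small $\tau$ and $A\in\mathcal M_\tau$, the series $Y$ is the centered Gaussian process $RA$.

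**Theorem 2.** *For $p\ge2$ there are $\gamma,\tau_0>0$, depending only on $p$ and $K$, such that the following hold.*

*(a) Every exact transformation has $\liminf_{\tau\to0}\Delta(\tau)/\tau^2>0$. The rule (4) has $\Delta(\tau)=O(\tau^2)$.*

*(b) Every asymptotic transformation has $\Delta(\tau)\ge\gamma\tau^3$ at each $\tau\le\tau_0$ where it applies. There is one with $\Delta(\tau)=O(\tau^3)$.*

*(c) Every finite-range transformation has $\Delta(\tau)\ge\gamma$ at each $\tau\le\tau_0$ where it applies, whatever its range.*

Both restrictions, $p\ge2$ and independence of the model, are needed. For $p=1$, decimation has zero distortion. For $p=2$, put $Y_j=X_{2j}+qX_{2j-1}$ in (2). Then

$$Y_j-(\psi^2+2\theta)Y_{j-1}+\theta^2Y_{j-2}=\mu(1+qL)(1+\psi L-\theta L^2)\epsilon_{2j}.$$

The right side is white in $j$ exactly when $q\psi(1-\theta)=\theta(1+q^2)$, which has a real solution near $(\psi,\theta)=(2,-1)$. A two-site rule tuned to the model therefore has zero distortion. At $(2,-1)$ one finds $q=\sqrt3-2$, and the noise filter is proportional to the four-tap filter of Daubechies [8].

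### C. Information balance

The lower bounds all come from one computation. The Fisher metric per site is

$$g=\frac1{4\pi}\int_{-\pi}^{\pi}\Big(\frac{\delta A}{A}\Big)^2d\omega=2(\delta\log\mu)^2+\sum_{k\ge1}\frac1{k^2}\Big(\delta\sum_iw_i^k\Big)^2,\tag{10}$$

where the second form follows from the Fourier series of $\log A$.

As coordinates for the drift we take the power sums $y_k=\sum_i\lambda_i^k$, $1\le k\le p$. They are polynomially equivalent to $c$. To a variation $\delta y$ we associate the function

$$s(t)=-\frac1t\,\delta\sum_ie^{-\lambda_it}=\delta y_1-\frac t2\,\delta y_2+\dots$$

At step $\tau$, the last sum in (10) equals $\tau G_\tau$, where

$$G_\tau=\tau\sum_{k\ge1}s(k\tau)^2.$$

Thus the information on the drift per unit time is a Riemann sum for $G_0=\int_0^\infty s^2dt$. The form $G_0$ is positive definite, since $s=0$ forces $\delta y=0$.

The sum $\sum_ie^{-\lambda_it}$ is the trace of the exponential of a companion matrix. So $s$ is smooth in $(y,t)$ and decays exponentially with all its derivatives, uniformly near $K$. The Euler–Maclaurin formula then gives

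$$G_\tau=G_0-\frac\tau2\,\delta y_1^2+\frac{\tau^2}{12}\,\delta y_1\delta y_2+O(\tau^4)|\delta y|^2,\tag{11}$$

and this expansion may be differentiated in $y$. It follows that

$$G_{2\tau}-G_\tau=-\frac\tau2\Big(\delta y_1-\frac\tau4\delta y_2\Big)^2+\frac{\tau^3}{32}\,\delta y_2^2+O(\tau^4)|\delta y|^2.\tag{12}$$

For $p\ge2$, $y_1$ and $y_2$ are independent coordinates, so we can choose $\delta y_1=\tau\,\delta y_2/4$. In that direction the coarse chain is more informative than the fine one. Since no transformation can create information, the drift must move.

App. B turns this into the lower bound in (b). App. C shows that an exact recursion is analytic at the critical models $A\propto u^p$, so that its error expands in even powers of $\tau$; this gives (a). App. D shows that a finite-range rule cannot shift generic rates by a small nonzero amount, which gives (c). App. E attains the order $\tau^3$.

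## IV. Conclusion

The question raised in [2] has a positive answer. A parameter-free RG acts exactly on AR($p$) chains, and every stable equation of the form (8) has a Markov fixed point. For $p\ge2$, the two drawbacks of the construction are unavoidable within the classes of Sec. III B. The rule is nonlocal, but no finite-range rule conserves the drift even as $\tau\to0$. It shifts the drift at order $\tau^2$, but no exact rule does better.

The Markov variables of Theorem 1 are nonlinear functionals of the whole path, so the result does not make ordinary point samples Markovian. We have not determined the best constants in Theorem 2, and we have not treated nonlinear forces.

## Appendix A

Here we prove Theorem 1.

*(i)* The derivation of (5) in Sec. II B holds for every $p$. The function $\cos^{2p+2}(\omega/2)A(\omega)$ is an even trigonometric polynomial of degree at most $2p+1$, and (5) keeps its even harmonics. So $RA$ has degree at most $p$ in $2\omega$. It is positive by (5).

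*(ii)* We use

$$\sum_l(\omega+2\pi l)^{-2}=\frac1u,\qquad \frac{d^2}{d\omega^2}u^{-k}=k(4k+2)u^{-k-1}-k^2u^{-k}.$$

By induction, $\sum_l(\omega+2\pi l)^{-2k}$ is a monic polynomial of degree $k$ in $1/u$ with no constant term. Hence $S_j$ is $u^j$ plus a combination of $u^{j+1},\dots,u^p$. We can also write

$$S_j(\omega)=\sum_{z\equiv\omega}z^{2j}\operatorname{sinc}^{2p+2}(z/2),\qquad A_\tau^*(\omega)=\tau\sum_{\xi\tau\equiv\omega}h(\xi)^2\Lambda(\xi).\tag{A1}$$

The second formula shows that $A^*_\tau>0$. The first, together with $\operatorname{sinc}z=\operatorname{sinc}(z/2)\cos(z/2)$, gives $RS_j=2^{1-2j}S_j$. Therefore $RA^*_\tau=A^*_{2\tau}$.

Now expand the given family as $A_\tau=\sum_j\Lambda_j(\tau)\tau^{1-2j}S_j$. The triangular form of the $S_j$ gives $\Lambda_j(\tau)\to\Lambda_j$, by induction on $j$. Thus

$$R^lA_{\tau/2^l}=\sum_j\Lambda_j(\tau/2^l)\,\tau^{1-2j}S_j\longrightarrow A^*_\tau.$$

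*(iii)* Take $|\omega|<\pi$ and put $\xi_l=(\omega+2\pi l)/\tau$. The candidates $Z_l=\hat x(\xi_l)/(\sqrt\tau\,h(\xi_l))$ are independent and have uniform phases. Each $|Z_l|^2$ is exponential with rate $r_l=\tau h(\xi_l)^2\Lambda(\xi_l)$.

The rates have the finite sum $A_\tau^*(\omega)$. By Borel–Cantelli the minimum is almost surely attained, and it is exponential with that total rate. Distinct $\omega\in(0,\pi)$ use independent modes, so $X$ has the stated law.

For the error, note that $\Lambda(\xi)$ is comparable to $1+\xi^{2p}$. For $\tau\le1$ this gives

$$\frac1{r_0}\sum_{l\ne0}r_l=\sum_{l\ne0}\frac{\Lambda(\xi_l)}{\Lambda(\xi_0)}\Big(\frac{\xi_0}{\xi_l}\Big)^{2p+2}\le C\omega^2.$$

Given $Z_0$, another candidate wins with probability at most $|Z_0|^2\sum_{l\ne0}r_l$, and in that case $|\hat X-Z_0|\le2|Z_0|$. Since $\mathbb E|Z_0|^4=2/r_0^2$ and $h(\xi_0)\ge(2/\pi)^{p+1}$,

$$\mathbb E|\hat X(\omega)-Z_0|^2\le\frac{C\omega^2}{\tau\Lambda(\xi_0)}.$$

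The samples $x(j\tau)$ have Fourier coefficient $\tau^{-1/2}\sum_l\hat x(\xi_l)$. We have $|1/h(\xi_0)-1|\le C\omega^2$, and $|\xi_l\tau|\ge\pi$ for $l\ne0$. By Parseval's identity, the mean square error is therefore at most

$$C\tau^2\,\frac1{n\tau}\sum_\xi\frac{\xi^2}{\Lambda(\xi)}.$$

This is $O(\tau^2)$ because $p\ge2$. ∎

## Appendix B

Here we prove the lower bound in Theorem 2(b). The argument uses a single value of $\tau$. It also applies when $P_A^n$ is the law of $n$ consecutive values of the stationary series and the input has $2n+O(1)$ sites. We need this variant in App. D.

Let $d$ be the Riemannian distance of $g$ on $\mathcal C$, and let $\Phi$ be the standard normal distribution function. We start with a form of the classical local asymptotic normality of Gaussian time series [9].

**Lemma 1.** *With either boundary condition, uniformly over models $A,B$ whose roots lie in a fixed compact subset of the unit disk,*

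$$\|P_A^n-P_B^n\|=2\Phi\big(\tfrac12\sqrt n\,d(A,B)\big)-1+o(1).$$

*Proof.* Both sides are invariant under a common rescaling, so take $\mu=1$ for $A$. It suffices to consider sequences with $A_n\to A$ and $\sqrt n\,d(A_n,B_n)\to\ell\in[0,\infty]$.

Suppose $\ell<\infty$. Along a subsequence, $\sqrt n(B_n-A_n)$ converges to a vector of $g$-norm $\ell$. Let $J_A$ be the precision matrix, and let $\delta_i$ be the eigenvalues of $J_{A_n}^{-1}(J_{B_n}-J_{A_n})$. On the closed chain they are the values of $B_n/A_n-1$ on $\Omega_n$. Hence

$$\max_i|\delta_i|=O(n^{-1/2}),\qquad\sum_i\delta_i^2\to2\ell^2.\tag{B1}$$

For a stationary segment, $J_A$ differs from the closed-chain matrix in a bounded number of corner entries, which are smooth in $A$ and independent of $n$. Its spectrum still lies in $[\min A,\max A]$. So the matrix defining the $\delta_i$ changes by a term of bounded rank and norm $O(n^{-1/2})$, and (B1) still holds.

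Under $P^n_{A_n}$, the log-likelihood ratio is $H=\frac12\sum_i[\log(1+\delta_i)-\delta_i\zeta_i^2]$, with $\zeta_i$ independent standard normal variables. By (B1) it converges in law to $\mathcal N(-\ell^2/2,\ell^2)$. The total variation $\mathbb E(1-e^H)_+$ therefore tends to $2\Phi(\ell/2)-1$.

Suppose $\ell=\infty$. The covariances at lags $0,\dots,p$ determine the model smoothly, through the Yule–Walker equations. Their empirical values have root mean square error $O(\mu^2n^{-1/2})$. They thus give an estimator whose $d$-error is $O(n^{-1/2})$ in probability, uniformly. Choosing whichever of $A_n,B_n$ is closer to it is a test with vanishing errors, so the total variation tends to 1. ∎

**Lengths cannot grow.** We may assume that $\Delta$ is below a small constant depending on $K$, since otherwise there is nothing to prove. The output drifts then stay in a compact stable neighborhood of $K$, and Lemma 1 applies to the outputs.

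Take a smooth arc in $\mathcal M_\tau$ of $g$-length $\ell$, and cut it into $\lceil\sqrt n\rceil$ pieces of equal length. Markov kernels do not increase total variation. For the endpoints $A,B$ of each piece, Lemma 1 therefore gives

$$\sqrt n\,d(RA,RB)\le\sqrt2\,\ell+o(1),$$

uniformly over the pieces. Summing and letting $n\to\infty$, the images of the ends of the arc are at distance at most $\sqrt2\,\ell$. This holds for every subarc. So the image is a Lipschitz curve of length at most $\sqrt2\,\ell$.

Suppose $\mu$ is constant along the arc. By (10), ignoring $\mu$ on the image can only shorten it. The remaining metrics are $\tau G_\tau$ on the input and $2\tau G_{2\tau}$ on the output. Writing $\mathcal L_\tau$ for length in $G_\tau$, the input and output curves of drifts, $y$ and $y'$, satisfy

$$\mathcal L_{2\tau}(y')\le\mathcal L_\tau(y).\tag{B2}$$

**Choice of the curve.** Let $y^0$ correspond to the center of $K$, and set

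$$y(\beta)=y^0+\beta v,\qquad v=(\tau/4,1,0,\dots,0),\qquad0\le\beta\le\beta_0.$$

Here $\beta_0>0$ is fixed and small enough that the drift stays in $K$. Take $\mu^{-2}=3/2$. Then $a_p=\mu^{-2}e^{-\tau y_1}$ lies in $[1,2]$ for small $\tau$. By (12), for some $\gamma_1>0$,

$$\mathcal L_{2\tau}(y)\ge\mathcal L_\tau(y)+\gamma_1\tau^3.\tag{B3}$$

**Nearby curves are not much shorter.** We have $|y'-y|\le C\Delta$. Let $N_\beta$ be the covector $G_{2\tau}(v,\cdot)/\sqrt{G_{2\tau}(v,v)}$ at $y(\beta)$. By (11), the metrics $G_{2\tau}$ are uniformly positive and uniformly $C^1$. So $N_\beta$ and its derivative in $\beta$ are bounded. Comparing the metrics at $y'(\beta)$ and $y(\beta)$ and using Cauchy–Schwarz,

$$\mathcal L_{2\tau}(y')\ge(1-C\Delta)\int N_\beta(\dot y')\,d\beta=(1-C\Delta)\Big[\mathcal L_{2\tau}(y)+\int N_\beta(\dot y'-\dot y)\,d\beta\Big].$$

Integration by parts shows that the last integral is $O(\Delta)$. Hence $\mathcal L_{2\tau}(y')\ge\mathcal L_{2\tau}(y)-C\Delta$. With (B2) and (B3) this gives $C\Delta\ge\gamma_1\tau^3$. All constants depend only on $p$ and $K$. ∎

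## Appendix C

Here we prove Theorem 2(a).

**Drifts and couplings.** A model with drift $c$ at step $\tau$ and $a_p=\alpha$ is

$$A=\alpha\prod_i\big(u+4\sinh^2(\lambda_i\tau/2)\big)=\alpha\Big[u^p+\sum_{k=1}^p\tau^{2k}b_k(c,\tau)\,u^{p-k}\Big].\tag{C1}$$

The $b_k$ are entire in $(\lambda,\tau^2)$ and symmetric in $\lambda$. They are therefore analytic in $(c,\tau^2)$.

At $\tau=0$ they are the coefficients of $\chi(i\xi)\chi(-i\xi)$, and the differential of $c\mapsto b(c,0)$ is invertible. Indeed, $\chi(z)$ and $\chi(-z)$ are coprime by stability. So $\delta\chi(z)\chi(-z)+\chi(z)\delta\chi(-z)=0$ forces $\chi$ to divide $\delta\chi$, which has lower degree and must vanish.

For an output model, put $b'_k=(2\tau)^{-2k}a'_{p-k}/a'_p$. By the inverse function theorem and the uniqueness of spectral factorization,

$$C^{-1}|c'-c|\le|b'-b(c,2\tau)|\le C|c'-c|,\tag{C2}$$

uniformly for $c\in K$ and small $\tau$. More precisely, if either distance is defined and below a fixed small constant, then both are defined and (C2) holds.

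**Upper bound.** For $j\le p$, Eq. (5) sends $u^j$ to $2u^j+O(u^{j+1})$, while the coarse variable is $4u-u^2$. Hence $a_j'$ is $2^{1-2j}a_j$ plus a fixed linear combination of $a_0,\dots,a_{j-1}$. Inserting (C1) gives

$$b'=b(c,\tau)+O(\tau^2)=b(c,2\tau)+O(\tau^2).$$

By (C2), $\Delta=O(\tau^2)$.

**Exact recursions are analytic.** Take any exact transformation and fix $n=2p+2$. For $\nu\in\Omega_n$, let $\varphi_\nu(A)$ be the expectation of $\exp(-|\hat Y(\nu)|^2)$ under $Q_nP_A^{2n}$.

This is defined whenever $A$ is positive on the finite set $\Omega_{2n}$. That open set of couplings contains $\mathcal C$. It also contains every critical model $\alpha u^p$ with $\alpha>0$, because $0\notin\Omega_{2n}$. The function $\varphi_\nu$ is analytic there, being the integral of a fixed bounded function against a Gaussian density.

On $\mathcal C$, exactness gives

$$\varphi_\nu(A)=\frac{(RA)(\nu)}{1+(RA)(\nu)}.$$

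All the laws $P_A^{2n}$ have the same null sets, so $0<\varphi_\nu<1$ on the larger set too. Thus $(RA)(\nu)=\varphi_\nu/(1-\varphi_\nu)$ extends analytically, with positive values. The variable $u$ takes $p+1$ distinct values on $\Omega_n$. By interpolation, all the $a_j'$ extend analytically to a neighborhood of $\alpha u^p$, and they do not all vanish at that point.

**Lower bound.** Suppose that $\Delta=o(\tau^2)$ along a sequence $\tau\to0$. By (C2), $a'_{p-k}/a_p'\to0$ along it for every $k\ge1$. It follows that $R(\alpha u^p)$ is a nonzero multiple of $u^p$ for every $\alpha\in[1,2]$. Consequently

$$D_k=\frac{a'_{p-k}}{a'_p}-(2\tau)^{2k}b_k(c,2\tau)$$

is analytic in $(\alpha,c,\tau^2)$ near $[1,2]\times K\times\{0\}$.

Along the sequence, $D_k=o(\tau^{2k+2})$. So its Taylor coefficients in $\tau^2$ vanish through order $k+1$, and $D_k=O(\tau^{2k+4})$ uniformly. By (C2), $\Delta=O(\tau^4)$. An exact transformation is also asymptotic, so this contradicts App. B. ∎

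## Appendix D

Here we prove Theorem 2(c).

**Lemma 2.** *Under a finite-range transformation, every nonzero root of $RA$ has the form $\prod_iw_i^{2k_i}$ with nonnegative integers $k_i$.*

*Proof.* The state $\mathbf X_j=(X_j,\dots,X_{j-p+1})$ is a stationary Gaussian Markov chain. Let $\mathcal T$ be its transition operator on $L^2$ of the stationary law. On linear functions its eigenvalues are the $w_i$.

We use the standard second quantization property of Gaussian conditional expectations [10, Ch. 4]: $\mathcal T$ preserves each orthogonal Hermite subspace $\mathcal H_N$, and acts on it as the $N$-th symmetric tensor power of its action on $\mathcal H_1$. Its eigenvalues on $\mathcal H_N$ are thus the monomials of degree $N$ in the $w_i$. For a fixed $\varrho<1$, the norm of $\mathcal T^l$ on $\mathcal H_N$ is at most $(C\varrho^l)^N$.

For $j>2r$, the variables $Y_0$ and $Y_j$ use disjoint sets of auxiliary variables. The Markov property then gives

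$$\mathbb E[Y_0Y_j]=\langle f_-,\mathcal T^{2j-2r}f_+\rangle,$$

where $f_-,f_+\in L^2$ are the conditional expectations of $Y_0$ given $\mathbf X_r$ and given $\mathbf X_{-r}$, respectively.

The subspaces of degree less than $N$ contribute an exponential polynomial in $j$ whose bases are squared monomials. The rest is $O(\varrho^{2Nj})$. Since $N$ is arbitrary, $\sum_{j\ge0}\mathbb E[Y_0Y_j]z^j$ is meromorphic in the plane, with poles only at reciprocals of squared monomials.

On the other hand, the sum over all $j\in\mathbb Z$ equals $\mu'^2/\prod_i(1-w_i'z)(1-w_i'/z)$, and its part with $j<0$ is analytic for $|z|>1$. So the part with $j\ge0$ has a pole at $1/w_i'$ for every nonzero $w_i'$. ∎

We now choose a ball of drifts without resonances. Only finitely many $k\in\mathbb N^p$ satisfy $\operatorname{Re}(k\cdot\lambda)\le\max_i\operatorname{Re}\lambda_i+1$ somewhere on $K$. Near a drift with distinct rates, $\lambda$ is a biholomorphic function of $c$. Hence no nontrivial linear relation among the rates holds on an open set of real drifts. There are therefore a ball $K_0\subset K$ and $\varepsilon\in(0,1)$ such that, on $K_0$,

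$$|\lambda_i-k\cdot\lambda|>\varepsilon\quad\text{unless $k$ is the $i$-th unit vector.}\tag{D1}$$

Choose $\gamma$ so that $|c'-c|<\gamma$ implies $|\lambda_i'-\lambda_i|<\varepsilon$ for all $i$, after relabeling. Suppose that $\Delta(\tau)<\gamma$.

By Lemma 2, $\lambda_i'\equiv k\cdot\lambda$ modulo $i\pi/\tau$ for some $k$. Comparing real parts puts $k$ in the finite set above, so for small $\tau$ the congruence is an equality. By (D1), $\lambda'=\lambda$ on $K_0$.

The distortion on $K_0$ is thus zero. But the rule maps stationary segments of length $2n+2r$ exactly to stationary segments of length $n$. This contradicts App. B applied to $K_0$. Neither $\gamma$ nor the threshold on $\tau$ depends on $F$ or $r$. ∎

## Appendix E

Here we prove the upper bound in Theorem 2(b). We first show that a strict loss of information is sufficient for asymptotic realizability. The method, which modifies a sufficient statistic and then resamples, goes back to Le Cam's comparison of experiments [11]; see [12] for a close application. Unlike (4), it does not follow the input path.

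**Lemma 3.** *Let $R$ be smooth on an open set $\mathcal U\subset\mathcal C$, and suppose that its pullback satisfies $R^*g<2g$ there. Then there are kernels with $\|Q_nP_A^{2n}-P^n_{RA}\|\to0$, uniformly on compact subsets of $\mathcal U$.*

*Proof.* Put $\mathbf u=(1,u,\dots,u^p)$. By (3), $T_n=n^{-1}\sum_{\omega\in\Omega_n}\mathbf u\,|\hat X(\omega)|^2$ is a sufficient statistic. Its mean is $m+O(1/n)$, and $n\operatorname{Cov}T_n\to V$, where

$$m=\frac1{2\pi}\int_{-\pi}^\pi\frac{\mathbf u}A\,d\omega,\qquad V=\frac1\pi\int_{-\pi}^\pi\frac{\mathbf u\mathbf u^\top}{A^2}\,d\omega.$$

The vector $m$ is the gradient of the strictly concave function $(2\pi)^{-1}\int\log A$, whose Hessian is $-V/2$. It is therefore a global coordinate on $\mathcal C$, in which $g=V^{-1}$. In this coordinate the hypothesis reads

$$W(m):=V(Rm)-\tfrac12\,DR\;V(m)\,DR^\top>0.$$

We claim that $\sqrt n(T_n-m)\to\mathcal N(0,V)$ in total variation, along any convergent sequence of models. The statistic is a weighted sum of independent exponential variables, so Lindeberg's theorem gives convergence in law. Its characteristic function at $z$ has modulus

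$$\prod_{0<\omega<\pi}\Big(1+\frac{4(z\cdot\mathbf u)^2}{nA^2}\Big)^{-1/2}.$$

For unit vectors $z$ and large $n$, the function $(z\cdot\mathbf u)^2$ is bounded and its average over $\Omega_n$ is bounded below. It therefore exceeds a positive constant at a fixed fraction of the frequencies. So the modulus is at most $(1+\varepsilon|z|^2/n)^{-\varepsilon n}$ for some $\varepsilon>0$. This bound decreases with $n$ and is eventually integrable. Fourier inversion gives convergence of the densities, and Scheffé's lemma proves the claim.

We define $Q_n$ as follows. Compute $T=T_{2n}(X)$ and set

$$T'=R(T)+n^{-1/2}W(T)^{1/2}\zeta,$$

with $\zeta$ an independent standard normal vector. Then draw $Y$ from the conditional law of the $n$-site chain given $T_n=T'$. By sufficiency, that law does not depend on the model. If a step is undefined, output $Y=0$.

The pair $\big(\sqrt n(R(T)-Rm),\,W(T)\big)$ converges in law to $\big(\mathcal N(0,\frac12DR\,V\,DR^\top),\,W(m)\big)$. A nondegenerate Gaussian law is continuous in total variation as a function of its mean and covariance. Hence $\sqrt n(T'-Rm)\to\mathcal N(0,V(Rm))$ in total variation.

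By the claim, the distance between the law of $T'$ and the law of $T_n$ under $P^n_{RA}$ tends to zero. Applying the same conditional kernel to both cannot increase it. All limits hold along convergent sequences of models, which gives uniformity on compact sets. ∎

It remains to find a suitable recursion. For models with roots near 1, set

$$\mu'=\mu,\qquad w_i'=w_i^{2\rho},\qquad\rho=1+B\Big(\sum_i\log w_i\Big)^3,$$

with principal branches and a constant $B>0$ to be chosen. This map is smooth in the couplings and does not involve $\tau$. On $\mathcal M_\tau$ it gives $\lambda_i'=(1-B\tau^3y_1^3)\lambda_i$, so $\Delta=O(\tau^3)$.

Let $E=(ky_k)_{k\le p}$ be the vector field that dilates all the rates. Multiplying the rates by a constant $\rho$ changes $s(t)$ into $\rho s(\rho t)$, and hence $G_0$ into $\rho G_0$. So the Lie derivative of $G_0$ along $E$ is $G_0$.

Our map is $y'=y-B\tau^3y_1^3E+O(\tau^6)$ in $C^1$. Put $e=\delta y_1-\tau\,\delta y_2/4$. From (11) and (12),

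$$R^*G_{2\tau}-G_\tau=-\frac\tau2e^2+\tau^3\Big[\frac{\delta y_2^2}{32}-By_1^3\,G_0(\delta y,\delta y)-6By_1^2\,e\,G_0(E,\delta y)\Big]+O(\tau^4)|\delta y|^2.$$

In the last term of the bracket we replaced $\delta y_1$ by $e$, which only changes the remainder.

Since $y_1=c_1>0$ on $K$, we can fix $B$ so that

$$By_1^3\,G_0(\delta y,\delta y)\ge\frac{\delta y_2^2}{32}+|\delta y|^2\quad\text{on }K.$$

Completing the square, the two terms containing $e$ add up to at most $C\tau^5|\delta y|^2$. Therefore

$$R^*G_{2\tau}-G_\tau\le-\big(\tau^3-C\tau^4\big)|\delta y|^2,$$

which is negative definite for small $\tau$. Because $\mu'=\mu$, Eq. (10) now gives $R^*g<2g$ on the compact set $\mathcal M_\tau$. Lemma 3, applied to the open set where this inequality holds, provides a single sequence of kernels that works for all small $\tau$. ∎
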